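# Partial Model Averaging with Balanced Partitions: An Implicit Objective and a Tight Gain over Periodic Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial model averaging splits a model into $P$ blocks and averages them in turn, each once every $\tau$ steps of local SGD. It uses the same bandwidth as periodic averaging (FedAvg), and its known non-convex guarantees are no better. We prove a benefit for *balanced* partitions, in which each block carries an equal share of every gradient as far as the losses can detect. For $L$-smooth non-convex losses, any $\tau\ge2$ and learning rates up to $1/(16L)$, the algorithm approaches stationarity of an explicit proximal objective, up to noise terms and a drift term proportional to the squared imbalance. Assume further exact gradients, a Polyak–Łojasiewicz condition with constant $\mu$, bounded dissimilarity at distinct local models, and relative imbalance $O(1/P)$. Then the original loss falls by a factor $\delta$ within $O((1+\frac{L}{\mu P})\log\frac P\delta)$ rounds. One problem in this class requires $\Omega(\frac{L}{\mu P}\log\frac1\delta)$ rounds for every learning rate. Hence, for $P\le L/\mu$ and small $\delta$, staggering saves a factor $\Theta(P)$ of worst-case communication over tuned FedAvg. We also bound the imbalance for three families of wide or deep smooth networks.

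## 1 Introduction

Local SGD with periodic averaging, or FedAvg (McMahan et al. 2017), lets each worker take $\tau$ steps and then averages the whole model. Lee et al. (2022) proposed to average one block of parameters at each step instead. The amount of data sent is unchanged, yet they observed faster training and fewer loss spikes. Staggered synchronization is now used for language models in Streaming DiLoCo (Douillard et al. 2025).

The existing analysis does not distinguish the two schedules. Lee et al. obtain the same order of convergence as FedAvg, for learning rates $\eta=O(1/(\tau L))$. In that range a whole round moves the model only as far as one full gradient step. Any substantial difference must be sought at $\eta\tau L\gg1$, where the usual bounds on model discrepancy give no information. FedAvg can behave badly there: its update need not be the gradient of any function, and it can cycle (Charles and Rush 2022).

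This paper shows that staggering can restore a descent property in that range. Consider a gradient computed $s$ steps ago. Under periodic averaging, it has been averaged either entirely or not at all. Under partial averaging with a balanced partition, a fraction close to $s/\tau$ of it has been averaged, whatever the current time. The dynamics are then nearly time-invariant, and they have a Lyapunov function that requires no convexity.

**Contributions** –

1. We identify the implicit objective of partial averaging: the mean local loss plus a quadratic penalty on the discrepancy. For smooth losses and bounded variance, we bound its gradient at learning rates independent of $\tau$, up to noise and imbalance terms (Theorem 1). The bound extends to outer Nesterov momentum with SGD inner steps (Theorem 4).
2. We determine how the communication cost of the algorithm depends on the number of blocks, a trade-off that Lee et al. left open. The result concerns exact gradients, balanced partitions, and non-convex Polyak–Łojasiewicz problems with bounded dissimilarity. For $P\le L/\mu$ and small target error, the worst-case cost is $\Theta(P)$ times lower than that of FedAvg with its best constant learning rate (Theorems 2 and 3).
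3. We prove that the imbalance due to the partition vanishes with width or depth in three settings. They are two-layer networks with random coordinate blocks, overparameterized fully connected networks with randomly rotated blocks, and residual networks with bounded weights and interleaved layers (Section 5). None of the proofs linearizes the network at initialization.

## 2 Background

**Federated Optimization** – There are $m$ workers with differentiable losses $F_i:\mathbb R^d\to[0,\infty)$, and $F=\frac1m\sum_iF_i$. Worker $i$ holds a model $x_k^i$ at iteration $k$. All workers start at $u_0$, and the global model is $u_k=\frac1m\sum_ix_k^i$.

**Proximal Objective** – For $\lambda>0$, define
$$
\Phi_\lambda(y^1,\dots,y^m)=\frac1m\sum_{i=1}^m\Big(F_i(y^i)+\frac1{2\lambda}\|y^i-\bar y\|^2\Big),\qquad \bar y=\frac1m\sum_iy^i .
$$
This is the objective of elastic averaging (Zhang, Choromanska, and LeCun 2015). Its counterpart for a single model is the averaged Moreau envelope
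$$
F^\lambda(u)=\frac1m\sum_{i=1}^m\min_y\Big(F_i(y)+\frac1{2\lambda}\|y-u\|^2\Big),
$$
which FedProx minimizes on convex problems when its subproblems are solved exactly (Li et al. 2020; Pathak and Wainwright 2020). Both methods add the penalty explicitly. The algorithm below contains no penalty.

## 3 Partial Model Averaging Framework

A partition consists of orthogonal projections $\Pi_1,\dots,\Pi_P$ that sum to $I$, for example the projections onto groups of coordinates. Let $\tau=Pq\ge2$ with $q$ an integer.

> **Algorithm 1: Local SGD with partial model averaging.** For $k=0,1,\dots$:
>
> 1. Each worker computes a stochastic gradient $\tilde g_k^i$ at $x_k^i$ and sets $x_{k+1}^i=x_k^i-\eta\tilde g_k^i$.
> 2. If $k+1\equiv jq\pmod\tau$ for some $j\in\{1,\dots,P\}$, each worker replaces $\Pi_jx_{k+1}^i$ by its mean over the workers.

The case $P=\tau$ is the algorithm of Lee et al., and $P=1$ is FedAvg. A *round* is $\tau$ iterations. In one round each worker sends $d$ numbers in $P$ messages.

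## 4 Convergence Analysis

### 4.1 Preliminaries

**Notations** – Bold letters are stacks $\mathbf x=(x^1,\dots,x^m)$, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1m\sum_i\langle x^i,y^i\rangle$. Every seminorm is extended to stacks by the root mean square over workers. The operator $J$ replaces each entry of a stack by the mean, and $Q=I-J$. With $f(\mathbf x)=\frac1m\sum_iF_i(x^i)$,
$$
\nabla f(\mathbf x)=(\nabla F_i(x^i))_i,\qquad \nabla\Phi_\lambda(\mathbf x)=\nabla f(\mathbf x)+Q\mathbf x/\lambda .
$$
Let $\tilde{\mathbf h}_k=Q\tilde{\mathbf g}_k$. Gradients with negative time index are zero. All proofs are in the Appendix.

**Comparison Models** – Set
$$
\lambda=\frac{\eta(\tau-1)}2,\qquad 
\mathbf y_k=J\mathbf x_k-\eta\sum_{s=1}^{\tau-1}\Big(1-\frac s\tau\Big)\tilde{\mathbf h}_{k-s}. \tag{1}
$$
These models have mean $u_k$. They are the models the workers would hold if exactly a fraction $s/\tau$ of each gradient of age $s$ had been averaged.

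**Imbalance** – Fix a seminorm $|\cdot|_\circ\le\|\cdot\|$ on $\mathbb R^d$. It will measure the part of a displacement that the losses can detect. Let $S_k$ be the projection averaged at iteration $k$, or $0$ if there is none, extended periodically to $k<0$. Put $S_{k,s}=S_{k-s}+\dots+S_{k-1}$. The *imbalance* of a vector $v$ is
$$
\iota(v)=\max_{k,\ 1\le s<\tau}\Big|\Big(S_{k,s}-\frac s\tau I\Big)v\Big|_\circ .
$$
Each $S_{k,s}$ equals $\Pi_{\mathcal J}=\sum_{j\in\mathcal J}\Pi_j$ for a cyclic interval $\mathcal J$ of $\lfloor s/q\rfloor$ or $\lceil s/q\rceil$ blocks. Hence
$$
\iota(v)\le\Big(\frac1P-\frac1\tau\Big)\|v\|+\iota_0(v),\qquad 
\iota_0(v)=\max_{\mathcal J}\Big|\Big(\Pi_{\mathcal J}-\frac{|\mathcal J|}PI\Big)v\Big|_\circ . \tag{2}
$$
The first term comes from the schedule and vanishes when $P=\tau$. The second comes from the partition and is bounded in Section 5.

### 4.2 Convergence Analysis for Smooth Non-Convex Losses

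**Assumptions** –

1. *Smoothness:* $\|\nabla F_i(x)-\nabla F_i(x')\|\le L|x-x'|_\circ$ on a convex set $\mathcal X$ that almost surely contains all $x_k^i$ and $y_k^i$.
2. *Noise:* given the past, $\tilde g_k^i$ has mean $\nabla F_i(x_k^i)$ and variance at most $\sigma^2$.

With the Euclidean norm, Assumption 1 is ordinary smoothness. A weaker seminorm makes the imbalance smaller.

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta\le1/(16L)$ and $\mathcal I^2=\frac1K\sum_{k<K}\mathbb E\,\iota(\tilde{\mathbf h}_k)^2$. Then*
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi_\lambda(\mathbf y_k)\|^2\le\frac{24F(u_0)}{\eta K}+12\eta L\sigma^2+\frac{414\sigma^2}{\tau}+195\,\eta^2\tau^2L^2\,\mathcal I^2 .
$$
*Moreover, $\frac1K\sum_{k<K}\mathbb E|\mathbf x_k-\mathbf y_k|_\circ^2\le\eta^2\tau^2\mathcal I^2$.*

**Remark 1.** The last term has the usual form of client drift, but the imbalance of the gradient differences appears in place of their norm. For a balanced partition, (2) divides it by $P^2$. If $P=\tau$ and $\iota_0$ vanishes on gradients, it is zero for arbitrarily different losses. When $\eta\tau L\ge1$, the other terms have the order of the standard bound for SGD on one machine.

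**Remark 2.** Theorem 1 concerns $\Phi_\lambda$ rather than $F$, and it asserts no linear speedup in $m$. It complements the results for small learning rates. The next statement transfers it to the global model.

**Corollary 1.** *If every $F_i+\frac1{4\lambda}\|\cdot\|^2$ is convex on $\mathbb R^d$, then $\|\nabla F^\lambda(u_k)\|\le2\|\nabla\Phi_\lambda(\mathbf y_k)\|$.*

For convex losses this holds for every $\tau$. Balanced partial averaging thus has the same target as FedProx.

### 4.3 Convergence Analysis under the Polyak–Łojasiewicz Condition

We now bound the original loss at the global model.

**Assumptions** –

3. *Polyak–Łojasiewicz condition:* $\|\nabla F_i(x)\|^2\ge2\mu F_i(x)$ for all $i$ and $x$.
4. *Bounded dissimilarity:* for some $\beta\ge1$, $\|\nabla f(\mathbf x)\|\le\beta\|\nabla\Phi_\lambda(\mathbf x)\|$ for all $\mathbf x$ and all $\lambda>0$.
5. *Balance:* $\iota(Q\nabla f(\mathbf x))\le\varepsilon\|Q\nabla f(\mathbf x)\|$ for all $\mathbf x$.

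When all local models coincide, Assumption 4 is the dissimilarity assumption of Lee et al. with zero additive constant. It is stronger because it also covers distinct local models. It holds with $\beta=1$ for a shared convex loss, since then $\langle\nabla f(\mathbf x),Q\mathbf x\rangle\ge0$. It also holds when the gradients of different workers lie in fixed linearly independent subspaces, since $J\nabla\Phi_\lambda=J\nabla f$.

**Theorem 2.** *Suppose gradients are exact, Assumption 1 holds on $\mathbb R^d$, and Assumptions 3–5 hold. If $\eta L\le1/16$ and $\beta\varepsilon\eta\tau L\le1/24$, then*
$$
F(u_k)\le(2+\eta\tau L)\exp\Big(-\frac{k}{\beta^2\,(5/(\eta\mu)+18\tau)}\Big)F(u_0).
$$
*In particular, if $\varepsilon\le2/P$ and $\eta=P/(48\beta\tau L)$, then $F(u_{R\tau})\le\delta F(u_0)$ whenever*
$$
R\ge\beta^2\Big(\frac{240\beta L}{\mu P}+18\Big)\log\frac{3P}\delta .
$$

The next theorem shows that neither tuning nor a better partition improves the dependence on $P$.

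**Theorem 3.** *There is an absolute constant $L$ with the following property. For each $\mu\in(0,1/25]$ there are losses $\ell_1,\ell_2$ on $\mathbb R^5$ and a point $z_0$ such that, for every $U\in\mathbb R^{5\times d}$ with orthonormal rows, the problem $F_i(x)=\ell_i(Ux)$, $u_0=U^\top z_0$ satisfies:*

*(a) Assumption 1 holds on $\mathbb R^d$ with $|x|_\circ=\|Ux\|$. Assumptions 3 and 4 hold with $\beta=20$, and $F(u_0)\le3/2$.*

*(b) With exact gradients, for every $\eta>0$, every $\tau=Pq$, every partition and every $R\ge0$,*
$$
F(u_{R\tau})\ge\tfrac1{500}\exp(-28\mu PR).
$$

*(c) If $d=5\tau$, $U=\tau^{-1/2}(I_5,\dots,I_5)$ and each block consists of $5q$ consecutive coordinates, then Assumption 5 holds with $\varepsilon=1/P-1/\tau$.*

**Remark 3.** On this problem, once workers train for a constant time $\eta q\ge7$ between messages, the loss never falls below $1/500$ at the end of a round. Convergence therefore requires $\eta=O(P/(\tau L))$, and Theorem 2 attains this order.

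### 4.4 Communication Cost

Let $P\le L/\mu$ and $\delta\le\min\{1/P,10^{-6}\}$, and write $\Lambda=\frac L\mu\log\frac1\delta$. On the problem of Theorem 3(c), Theorems 2 and 3 give the following costs for reaching $F\le\delta$ with the best constant learning rate.

| | Rounds | Messages per worker | Numbers sent per worker |
|---|---|---|---|
| Periodic averaging | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ | $\Theta(d\Lambda)$ |
| $P$ balanced blocks | $\Theta(\Lambda/P)$ | $\Theta(\Lambda)$ | $\Theta(d\Lambda/P)$ |

These are also the worst-case costs over the class of Theorem 2 with $\beta=20$, $\varepsilon=2/P$ and $F(u_0)\le3/2$. Lee et al. noted that staggering sends more messages per round and so may increase latency. On this class the total number of messages keeps the same order, while each message is $P$ times shorter.

### 4.5 Outer Momentum

Streaming DiLoCo applies a Nesterov step to each block. The server stores $\hat u$ and $\pi$, initially $u_0$ and $0$. When block $j$ is due and the local models have mean $\bar x$, the server performs, within that block,
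$$
\Delta=\hat u-\bar x,\qquad \pi\leftarrow\nu\pi+\Delta,\qquad \hat u\leftarrow\hat u-\alpha(\Delta+\nu\pi).
$$
The workers then copy that block of $\hat u$. Algorithm 1 is the case $\alpha=1$, $\nu=0$. We consider SGD inner steps without delay or quantization.

**Theorem 4.** *Let $\alpha\in(0,1]$ and $\nu\in[0,1)$, and define the comparison models by (10) in the Appendix. There is a constant $C$, depending only on $\alpha$ and $\nu$, with the following property. Under Assumptions 1 and 2, for $\eta\le1/(CL)$, both conclusions of Theorem 1 hold with $\mathcal I^2=\frac1K\sum_{k<K}\mathbb E\,\iota(\tilde{\mathbf g}_k)^2$ and with the right-hand sides multiplied by $C$.*

## 5 Balanced Partitions of Neural Networks

The bounds below are uniform over parameter values. They therefore remain valid although the trajectory depends on the partition. In this section $C$ is an absolute constant.

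**Two-Layer Networks** – Let $W\in\mathbb R^{n\times p}$ be trained, and predict
$$
\hat y=\frac1n\sum_{a=1}^nc_a\,\phi\big(\sqrt{n/p}\,(W\zeta)_a\big)
$$
on input $\zeta\in[-1,1]^p$, with fixed $|c_a|\le1$. This is the mean-field scaling, in which features move during training. Suppose $|\phi'|,|\phi''|\le1$. Suppose also that the loss is nonnegative and that its first two derivatives in $\hat y$ are bounded by $1$. The workers' data distributions are arbitrary.

**Proposition 1.** *Assumption 1 holds everywhere with $L=2$ and the spectral norm. Assign the entries of $W$ to blocks independently and uniformly. With probability at least $1-\delta$, every minibatch or population gradient $v$, at every $W$, satisfies*
$$
\|v\|\le1,\qquad \iota_0(v)\le C\sqrt{\frac{n+p+\log(P/\delta)}{np}} .
$$

For $P=\tau$ and fixed $\eta$ and $\tau$, the drift term of Theorem 1 therefore tends to zero as $n,p\to\infty$, regardless of heterogeneity.

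**Fully Connected Networks** – Let the parameters be matrices $W_l\in\mathbb R^{n_l\times p_l}$, each entering the loss of a sample through one matrix–vector product. The workers hold $N$ samples in total. Suppose the $F_i$ are twice continuously differentiable, with Hessian norm at most $L$ on $\mathcal X$.

**Proposition 2.** *Let $P$ divide $d$, and apply a uniformly random rotation to $P$ coordinate blocks of equal size. There is a seminorm for which the inequality of Assumption 1 holds with the same $L$ and, with probability at least $1-\delta$,*
$$
\iota_0(v)\le C\sqrt{\frac{N\sum_l(n_l+p_l)+\log(P/\delta)}d}\ \|v\|
$$
*for every $v$ whose layers have rank at most $2N$. This includes all $\tilde g_k^i$ and $\tilde h_k^i$.*

For layers of size $n\times n$, Assumption 5 follows with $\varepsilon=2/P$ once $n\ge C'P^2(N+\log(P/\delta))$, for an absolute constant $C'$.

**Residual Networks** – Let $r_0$ be the input, let $r_l=r_{l-1}+T^{-1/2}W_l\phi(r_{l-1})$ for $l\le T$, and let the loss of the sample be $\ell(r_T)\ge0$. Suppose $\phi$, its Jacobian $\phi'$ and $\nabla\ell$ are bounded by $B$ and $B$-Lipschitz. Let $\mathcal X=\{W:T^{-1/2}\sum_l\|W_l\|_F\le B\}$.

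**Proposition 3.** *Put layer $l$ in block $l \bmod P$, and let $|W|_\circ=T^{-1/2}\max_l\|\sum_{j\le l}W_j\|_F$. There is a constant $C_B$, depending only on $B$, such that the inequality of Assumption 1 holds on $\mathcal X$ with $L=C_B$. Every minibatch or population gradient $v$ on $\mathcal X$ satisfies $\|v\|\le C_B$ and $\iota_0(v)\le C_BP/T$.*

This is the strided pattern that Douillard et al. selected empirically. To apply our theorems through Proposition 2 or 3, the local and comparison models must stay in $\mathcal X$. Proposition 1 needs no such condition.

## 6 Related Work

**Partial Synchronization** – The bounds of Lee et al. (2022) require a learning rate that decreases like $1/\tau$. Maziane et al. (2026) analyze random sparse averaging with overlapped communication on homogeneous data, with a learning rate inversely proportional to the number of local steps. Neither analysis yields a gain from staggering at equal bandwidth.

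**Implicit Objectives** – On quadratics, FedAvg is gradient descent on a surrogate loss (Charles and Konečný 2021). Charles and Rush (2022) extend this to certain other losses and show that it fails in general. Hanzely and Richtárik (2020) derive a local method as SGD on $\Phi_\lambda$, using randomly timed moves toward the mean. Theorem 1 obtains $\Phi_\lambda$ from exact block averaging on a deterministic schedule.

**Long Local Training** – Long local training is harmless for convex losses with a common minimizer (Zhang and Li 2019). Zhang et al. (2020) show that FedAvg can diverge on non-convex problems without bounds on the gradients or their dissimilarity. In Theorem 3 the failure occurs under Assumptions 3 and 4, on one problem for all $P$ and $\tau$.

**Techniques** – Lyapunov functionals for equations with a triangular memory kernel go back to Levin and Nohel (1964). The proof of Theorem 4 is a passivity argument of the kind used in control (Megretski and Rantzer 1997). Theorem 3 uses the fact that fine oscillations can deflect a gradient flow, which is known from the study of wiggly energies (Menon 2002). Proposition 2 is a restricted isometry argument (Candès and Plan 2011), and measuring network smoothness in spectral norms follows Large et al. (2024). Yue et al. (2023) exploit low effective rank through gradient sketching. We do not claim that Algorithm 1 is optimal among methods that use sketches or explicit proximal terms.

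## 7 Conclusion

With a balanced partition, partial averaging of smooth losses is an approximate descent method for a proximal objective, for every averaging interval. On the non-convex class of Section 4.3, it reduces worst-case communication by a factor $\Theta(P)$ over tuned FedAvg, for $P\le L/\mu$ and small target error. The analysis assumes full participation and SGD inner steps. Local momentum, adaptive inner optimizers and a stochastic version of the tight trade-off remain open.

# Appendix

## A Preliminaries

Let $\mathbf g_k=\nabla f(\mathbf x_k)$, $\mathbf h_k=Q\mathbf g_k$, $\boldsymbol\xi_k=\tilde{\mathbf g}_k-\mathbf g_k$ and $w_s=1-s/\tau$. Note that $\lambda=\eta\sum_{s=1}^{\tau-1}w_s$. Define
$$
\mathbf e_k=\mathbf g_k-\nabla f(\mathbf y_k),\qquad 
\mathbf p_k=\mathbf g_k-\frac1\tau\sum_{s=0}^{\tau-1}\mathbf h_{k-s},\qquad 
\mathbf n_k=\frac1\tau\sum_{s=1}^{\tau-1}Q\boldsymbol\xi_{k-s},
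$$
$$
D_k=\frac1\tau\sum_{s=0}^{\tau-1}\|\mathbf h_k-\mathbf h_{k-s}\|^2,\qquad Z_k=\|J\mathbf g_k\|^2+D_k .
$$
By Jensen's inequality, $\|Q\mathbf p_k\|^2\le D_k$ and $\|\mathbf p_k\|^2\le Z_k$. The $\boldsymbol\xi_k$ are martingale differences, so $\mathbb E\|\mathbf n_k\|^2\le\sigma^2/\tau$. The Lyapunov function is
$$
V_k=f(\mathbf y_k)+M_k,\qquad M_k=\frac\eta2\sum_{s=1}^{\tau-1}w_s\|\mathbf h_{k-s}\|^2 .
$$
It satisfies $V_k\ge0$ and $V_0=F(u_0)$. We write $\mathbb E_k$ for the expectation given everything before $\tilde{\mathbf g}_k$ is drawn.

## B Convergence Analysis for Smooth Non-Convex Losses

### Proof of Theorem 1

The proof uses three lemmas, each under Assumptions 1 and 2.

**Lemma 1** (model discrepancy).
$$
\mathbf y_{k+1}=\mathbf y_k-\eta\Big(\tilde{\mathbf g}_k-\frac1\tau\sum_{s=0}^{\tau-1}\tilde{\mathbf h}_{k-s}\Big), \tag{3}
$$
$$
L^{-2}\|\mathbf e_k\|^2\le|\mathbf x_k-\mathbf y_k|_\circ^2\le\eta^2\tau\sum_{s=1}^{\tau-1}\iota(\tilde{\mathbf h}_{k-s})^2. \tag{4}
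$$

**Lemma 2** (energy). *If $\eta L\le1/16$, then*
$$
\mathbb E_kV_{k+1}\le V_k-\frac{3\eta}8Z_k+8\eta\|\mathbf e_k\|^2+\eta\langle\mathbf h_k,\mathbf n_k\rangle+\frac\eta8\|\mathbf n_k\|^2+\frac{L\eta^2\sigma^2}2. \tag{5}
$$

**Lemma 3** (noise and stationarity).
$$
\sum_{k<K}\mathbb E\langle\mathbf h_k,\mathbf n_k\rangle\le\frac18\sum_{k<K}\mathbb ED_k+\frac{16K\sigma^2}\tau, \tag{6}
$$
$$
\mathbb E\|\nabla\Phi_\lambda(\mathbf y_k)\|^2\le6\,\mathbb EZ_k+3\,\mathbb E\|\mathbf e_k\|^2+\frac{6\sigma^2}\tau . \tag{7}
$$
*With exact gradients, $\|\nabla\Phi_\lambda(\mathbf y_k)\|\le\sqrt{2Z_k}+\|\mathbf e_k\|$.*

Sum (5) over $k<K$, apply (6), and use $D_k\le Z_k$ and $V_K\ge0$. This gives
$$
\frac1{4K}\sum_{k<K}\mathbb EZ_k\le\frac{F(u_0)}{\eta K}+\frac8K\sum_{k<K}\mathbb E\|\mathbf e_k\|^2+\frac{17\sigma^2}\tau+\frac{\eta L\sigma^2}2 .
$$
Summing (4) proves the second claim of the theorem and shows that $\frac1K\sum_{k<K}\mathbb E\|\mathbf e_k\|^2\le\eta^2\tau^2L^2\mathcal I^2$. Substituting both bounds into (7) proves the first claim. ∎

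### Proof of Lemma 1

Averaging preserves the mean, so
$$
J\mathbf x_{k+1}=J\mathbf x_k-\eta J\tilde{\mathbf g}_k,\qquad Q\mathbf x_{k+1}=(I-S_k)(Q\mathbf x_k-\eta\tilde{\mathbf h}_k).
$$
Equation (3) follows from the first identity, definition (1), and $w_s-w_{s+1}=1/\tau$.

Any $\tau$ consecutive projections $S_k$ are mutually orthogonal and sum to $I$. Unrolling the second identity therefore gives $Q\mathbf x_k=-\eta\sum_{s=1}^{\tau-1}(I-S_{k,s})\tilde{\mathbf h}_{k-s}$, and hence
$$
Q(\mathbf x_k-\mathbf y_k)=\eta\sum_{s=1}^{\tau-1}\Big(S_{k,s}-\frac s\tau I\Big)\tilde{\mathbf h}_{k-s}. \tag{8}
$$
Since $J\mathbf x_k=J\mathbf y_k$, the triangle inequality, Cauchy–Schwarz and Assumption 1 give (4). ∎

### Proof of Lemma 2

We have $M_{k+1}-M_k=\frac\eta{2\tau}\sum_{s=0}^{\tau-1}(\|\mathbf h_k\|^2-\|\mathbf h_{k-s}\|^2)$. Apply $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ to each term of $Q\mathbf p_k=\frac1\tau\sum_s(\mathbf h_k-\mathbf h_{k-s})$. The result is the exact identity
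$$
\eta\langle\mathbf h_k,Q\mathbf p_k\rangle=M_{k+1}-M_k+\frac\eta2D_k. \tag{9}
$$
Since $J\mathbf p_k=J\mathbf g_k$, it follows that $\eta\langle\mathbf g_k,\mathbf p_k\rangle\ge M_{k+1}-M_k+\frac\eta2Z_k$.

By (3), $\mathbf y_{k+1}-\mathbf y_k=-\eta(\mathbf p_k-\mathbf n_k+(I-Q/\tau)\boldsymbol\xi_k)$. Assumption 1 implies Euclidean $L$-smoothness on $\mathcal X$, so
$$
\mathbb E_kf(\mathbf y_{k+1})\le f(\mathbf y_k)-\eta\langle\mathbf g_k-\mathbf e_k,\mathbf p_k-\mathbf n_k\rangle+\frac{L\eta^2}2\big(\|\mathbf p_k-\mathbf n_k\|^2+\sigma^2\big).
$$
To obtain (5), use $\langle\mathbf g_k,\mathbf n_k\rangle=\langle\mathbf h_k,\mathbf n_k\rangle$, the bound $L\eta/2\le1/32$, and
$$
\langle\mathbf e_k,\mathbf p_k-\mathbf n_k\rangle\le8\|\mathbf e_k\|^2+\tfrac1{32}\|\mathbf p_k-\mathbf n_k\|^2,\qquad \|\mathbf p_k-\mathbf n_k\|^2\le2Z_k+2\|\mathbf n_k\|^2 .\qquad∎
$$

### Proof of Lemma 3

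The vector $\mathbf h_{k-\tau}$ is determined before any noise in $\mathbf n_k$ is drawn. Therefore
$$
\mathbb E\langle\mathbf h_k,\mathbf n_k\rangle=\mathbb E\langle\mathbf h_k-\mathbf h_{k-\tau},\mathbf n_k\rangle\le\tfrac1{64}\mathbb E\|\mathbf h_k-\mathbf h_{k-\tau}\|^2+16\sigma^2/\tau .
$$
For $1\le s<\tau$,
$$
\|\mathbf h_k-\mathbf h_{k-\tau}\|^2\le2\|\mathbf h_k-\mathbf h_{k-s}\|^2+2\|\mathbf h_{k-s}-\mathbf h_{k-\tau}\|^2 .
$$
Average over $s$ and sum over $k<K$. Each of the two terms contributes at most $\frac{2\tau}{\tau-1}\sum_{k<K}D_k\le4\sum_{k<K}D_k$. This proves (6).

The weights $\bar w_s=\eta w_s/\lambda$, for $1\le s<\tau$, sum to $1$ and are at most $2/\tau$. By (1),
$$
\nabla\Phi_\lambda(\mathbf y_k)=\Big[J\mathbf g_k+\sum_s\bar w_s(\mathbf h_k-\mathbf h_{k-s})\Big]-\mathbf e_k-\sum_s\bar w_sQ\boldsymbol\xi_{k-s}.
$$
The bracket has squared norm at most $\|J\mathbf g_k\|^2+2D_k\le2Z_k$. The last sum has second moment at most $2\sigma^2/\tau$. Both remaining claims follow. ∎

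### Proof of Corollary 1

The function $\mathbf y\mapsto f(\mathbf y)+\frac1{2\lambda}\|\mathbf y-J\mathbf y_k\|^2$ is $\frac1{2\lambda}$-strongly convex, and its gradient at $\mathbf y_k$ is $\nabla\Phi_\lambda(\mathbf y_k)$. Its minimizer $\hat{\mathbf y}$ thus satisfies $\|\mathbf y_k-\hat{\mathbf y}\|\le2\lambda\|\nabla\Phi_\lambda(\mathbf y_k)\|$. The formula for the gradient of a Moreau envelope gives $\|\nabla F^\lambda(u_k)\|=\|J(\mathbf y_k-\hat{\mathbf y})\|/\lambda$. ∎

## C Convergence Analysis under the Polyak–Łojasiewicz Condition

### Proof of Theorem 2

Let $\theta=\varepsilon\eta\tau L$ and $H_k=\frac1\tau\sum_{s=0}^{\tau-1}\|\mathbf h_{k-s}\|^2$. By (4) and Assumption 5, $\|\mathbf e_k\|\le\theta\sqrt{H_k}$. Assumption 4 and Lemma 3 give
$$
\|\nabla f(\mathbf y_k)\|\le\beta\big(\sqrt{2Z_k}+\|\mathbf e_k\|\big).
$$
Also $\|\mathbf h_k\|\le\|\nabla f(\mathbf y_k)\|+\|\mathbf e_k\|$. By Minkowski's inequality,
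$$
\sqrt{H_k}\le\|\mathbf h_k\|+\sqrt{D_k}\le(\sqrt2+1)\beta\sqrt{Z_k}+2\beta\theta\sqrt{H_k}.
$$
Since $\beta\theta\le1/24$, we get $\sqrt{H_k}\le3\beta\sqrt{Z_k}$ and $\|\mathbf e_k\|\le\sqrt{Z_k}/8$. Lemma 2 now gives
$$
V_{k+1}\le V_k-\frac\eta4Z_k .
$$
By Assumption 3,
$$
V_k\le\frac{\|\nabla f(\mathbf y_k)\|^2}{2\mu}+\frac{\eta\tau}2H_k\le\beta^2\Big(\frac{1.2}\mu+4.5\,\eta\tau\Big)Z_k .
$$
So each step multiplies $V_k$ by at most $1-[\beta^2(5/(\eta\mu)+18\tau)]^{-1}$.

It remains to pass to the global model. Smoothness and $F_i\ge0$ imply $\|\nabla F_i\|^2\le2LF_i$, and hence $F_i(u)\le2F_i(y)+L\|u-y\|^2$. Jensen's inequality applied to (1) gives $\|Q\mathbf y_k\|^2\le2\lambda M_k$. Therefore
$$
F(u_k)\le2f(\mathbf y_k)+2L\lambda M_k\le(2+\eta\tau L)V_k .
$$
This proves the first claim. The second follows by substituting $\eta$ and $k=R\tau$. ∎

### Proof of Theorem 3

The first worker receives a loss on which gradient descent slides sideways as it descends.

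**Lemma 4.** *There are $\psi:\mathbb R^2\to[0,\infty)$ and $\eta_0\in(0,1]$ with the following properties. The function $\psi^2/2$ has a Lipschitz gradient and satisfies Assumption 3 with constant $1/25$, and $\psi(z_1,z_2)\ge z_2/2$. If $\eta\le\eta_0$ and $\eta q\ge7$, then the displacement $(\Delta_1,\Delta_2)$ of $q$ gradient steps on $\psi^2/2$, from any point, satisfies $\Delta_1\ge\frac34|\Delta_2|$.*

Let $L$ be the larger of $2/\eta_0$ and the Lipschitz constant in Lemma 4. With $a=\frac19(-4,8,1,0,0)$, define
$$
\ell_1(z)=\tfrac12\big(\psi(z_1,z_2)^2+Lz_4^2+\mu z_5^2\big),\qquad 
\ell_2(z)=\tfrac12\big(\langle a,z\rangle^2+Lz_4^2+\mu z_5^2\big).
$$
The initial point is $z_0=(0,1,0,L^{-1/2},\mu^{-1/2})$.

**Part (a)** – Assumptions 1 and 3 hold separately on the coordinate groups $\{1,2,3\}$, $\{4\}$ and $\{5\}$. The construction below has $\psi(0,1)=1$, so $F(u_0)=1+\frac14(1+\frac{64}{81})\le\frac32$.

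For Assumption 4, both squared norms split over these three groups and the kernel of $U$. On the kernel, $\nabla f$ vanishes. On coordinates 4 and 5 the workers share a convex loss, so $\beta=1$ suffices. On the first group, let $g^1,g^2$ be the two gradients at arbitrary points, with mean $\bar g$. The third coordinate of $g^1$ is zero, and $g^2$ is parallel to the unit vector $a$. Hence
$$
\|g^2\|=9|g^1_3+g^2_3|\le18\|\bar g\|,\qquad \|g^1\|\le20\|\bar g\| .
$$
Since $J\nabla\Phi_\lambda=J\nabla f$, Assumption 4 holds with $\beta=20$.

**Part (b)** – Since $UU^\top=I$, the vector $Ux^i$ takes $q$ gradient steps on $\ell_i$ between consecutive messages. Messages do not change $\bar z=Uu_k$. At each iteration, $\bar z_4$ is multiplied by $1-\eta L$ and $\bar z_5$ by $1-\eta\mu$. There are three cases.

*Case 1: $\eta\ge2/L$.* Then $|\bar z_4|$ never decreases, so $F(u_k)\ge1/2$.

*Case 2: $\eta<2/L$ and $\eta q<7$.* Then $\eta\mu\le1/2$, and the fifth coordinate gives
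$$
F(u_{R\tau})\ge\tfrac12(1-\eta\mu)^{2RPq}\ge\tfrac12e^{-28\mu PR}.
$$

*Case 3: $\eta<2/L$ and $\eta q\ge7$.* Consider the linear functional
$$
b(z)=z_2-\tfrac89\langle a,z\rangle=\tfrac1{81}(32z_1+17z_2-8z_3).
$$
Since $b(a)=0$, the local steps of worker 2 do not change $b$. The local steps of worker 1 do not change $z_3$. By Lemma 4, each run of $q$ such steps changes $b$ by at least $\frac1{81}(24-17)|\Delta_2|\ge0$, wherever the run starts. Thus $b(\bar z)\ge b(z_0)=17/81$ at every multiple of $q$. On the other hand,
$$
b(\bar z)\le2\psi(\bar z_1,\bar z_2)+|\langle a,\bar z\rangle|\le\sqrt{20F(u_k)} .
$$
So $F(u_{R\tau})\ge(17/81)^2/20>1/500$.

**Part (c)** – Here $U\Pi_jU^\top=I/P$ for every $j$. Hence $\iota_0$ vanishes on the row space of $U$, which contains all gradients. Apply (2). ∎

### Proof of Lemma 4

**Construction** – Let $\gamma=1/256$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(1,2)$ and equals $1$ on $[1+\gamma,2-\gamma]$. Put $\omega=\max\{2\pi/\gamma,\,15\|\chi'\|_\infty\}$ and $\eta_0=1/(8\omega)$. Set $\psi=0$ for $z_2\le0$. In the band $2^j\le z_2<2^{j+1}$, $j\in\mathbb Z$, set
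$$
\psi=z_2+\frac{3\cdot2^j}{4\omega}\chi(2^{-j}z_2)\cos\vartheta,\qquad \vartheta=\omega2^{-j}(z_1+z_2).
$$
For $z_2>0$,
$$
\partial_1\psi=-\tfrac34\chi\sin\vartheta,\qquad \partial_2\psi=1-\tfrac34\chi\sin\vartheta+\tfrac3{4\omega}\chi'\cos\vartheta .
$$
Consequently $z_2/2\le\psi\le3z_2/2$, $|\partial_1\psi|\le3/4$, $1/5\le\partial_2\psi\le9/5$ and $\|\nabla^2\psi\|=O(1/z_2)$. So $\psi^2/2$ has a bounded Hessian on the upper half-plane, and its gradient there is $O(z_2)$. Its gradient is therefore Lipschitz on $\mathbb R^2$. The bound $\partial_2\psi\ge1/5$ gives Assumption 3.

**One Step** – A run that starts with $z_2\le0$ does not move. Suppose it starts at height $z_2=t>0$. Each step lowers $z_2$ by an amount between $\eta z_2/10$ and $3\eta z_2$, so $z_2$ stays positive. The step changes $z_1+z_2$ by at most five times that amount. We bound the total decrease of $z_1+z_2$ over the steps that start in band $j$.

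**Edges of the Band** – Consider the steps that start within $\gamma2^j$ of either edge. Together they lower $z_2$ by at most $2(\gamma+6\eta)2^j\le3\gamma2^j$. They therefore lower $z_1+z_2$ by at most $15\gamma2^j$.

**Interior of the Band** – The remaining steps are consecutive, and at their starting points $\chi=1$ and $\chi'=0$. With $j$ held fixed, each changes $\vartheta$ by
$$
-\omega2^{-j}\eta\,\psi\,\big(1-\tfrac32\sin\vartheta\big).
$$
This change has absolute value at most $7.5\,\omega\eta<1$. It is positive when $\vartheta\in[1,2]+2\pi\mathbb Z$. Let $\vartheta_*$ be the largest point of $1+2\pi\mathbb Z$ not exceeding the value of $\vartheta$ before the first such step. By induction, $\vartheta\ge\vartheta_*$ after each of these steps. Together they lower $z_1+z_2$ by at most $2\pi2^j/\omega\le\gamma2^j$.

**Final Result** – Summing over the bands with $2^j\le t$ gives $\Delta_1+\Delta_2\ge-32\gamma t=-t/8$. If $\eta q\ge7$, the final height is at most $e^{-0.7}t\le t/2$, so $-\Delta_2\ge t/2$. Hence $\Delta_1\ge|\Delta_2|-t/8\ge\frac34|\Delta_2|$. ∎

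## D Convergence Analysis with Outer Momentum

### Proof of Theorem 4

Here $C$ denotes constants depending only on $\alpha$ and $\nu$. Let $a_0=1$ and $a_r=\alpha(1+\nu+\dots+\nu^r)$ for $r\ge1$. Put $c_r=a_{r+1}-a_r$ and $\Gamma=\sum_r|c_r|<\infty$. Define $\mathbf y_0=\mathbf x_0$ and
$$
\mathbf y_{k+1}=\mathbf y_k-\eta\Big(\tilde{\mathbf g}_k-\frac1\tau\sum_{s=0}^{\tau-1}\tilde{\mathbf h}_{k-s}+\frac1\tau\sum_{s\ge0}c_{\lfloor s/\tau\rfloor}J\tilde{\mathbf g}_{k-s}\Big). \tag{10}
$$
The formulas for $Q\mathbf x_k$ and $Q\mathbf y_k$ are unchanged. So (8), (9) and Lemma 3 remain valid.

**Model Discrepancy** – Consider one block of a past mean gradient. After that block has been synchronized $r$ times, its coefficient in $u_k$ is $-\eta a_r$. For $s=r\tau+t\ge1$ with $0\le t<\tau$, the coefficient of $J\tilde{\mathbf g}_{k-s}$ in $J\mathbf x_k$ is thus $-\eta(a_r+c_rS_{k,t})$, where $S_{k,0}=0$. By (10), its coefficient in $J\mathbf y_k$ is $-\eta(a_r+c_rt/\tau)$.

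Combine this with (8), using $\iota(J\tilde{\mathbf g})\le\iota(\tilde{\mathbf g})$ and $\iota(Q\tilde{\mathbf g})\le2\iota(\tilde{\mathbf g})$. Then $|\mathbf x_k-\mathbf y_k|_\circ$ is at most a convolution of the sequence $\iota(\tilde{\mathbf g}_k)$ with nonnegative weights of total mass at most $(2+\Gamma)\eta\tau$. Young's convolution inequality proves the second claim and gives
$$
\sum_{k<K}\mathbb E\|\mathbf e_k\|^2\le CK\eta^2\tau^2L^2\mathcal I^2 .
$$

**Positivity** – Let $\mathbf b_k=J\mathbf g_k+\frac1\tau\sum_{s\ge0}c_{\lfloor s/\tau\rfloor}J\mathbf g_{k-s}$. The transfer function of this filter is
$$
\mathcal H(z)=1-(1-\alpha)A(z)+\frac{\alpha\nu A(z)}{1-\nu z^\tau},\qquad A(z)=\frac1\tau\sum_{s=0}^{\tau-1}z^s .
$$
Take $z=e^{-i\varphi}$ with $0<\varphi\le\pi$, and let $X=(1-z^\tau)/(1-\nu z^\tau)$. The point $X$ lies on the circle with diameter $[0,2/(1+\nu)]$, and $\operatorname{Im}X$ has the sign of $\sin\tau\varphi$. Moreover,
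$$
\operatorname{Re}\frac{A(z)}{1-\nu z^\tau}=\frac{\operatorname{Re}X+\cot(\varphi/2)\operatorname{Im}X}{2\tau}.
$$
This is nonnegative if $\tau\varphi\le\pi$. Otherwise it is at least $-1/(\pi(1+\nu))$, because $\cot(\varphi/2)\le2/\varphi$. Since $|A|\le1$, we obtain $\operatorname{Re}\mathcal H\ge\alpha(1-\frac1{2\pi})\ge\frac45\alpha$. By symmetry and continuity this holds on the whole unit circle. Parseval's identity, applied to the sequence $J\mathbf g_k$ truncated at $K$, gives
$$
\sum_{k<K}\langle J\mathbf g_k,\mathbf b_k\rangle\ge\frac{4\alpha}5\sum_{k<K}\|J\mathbf g_k\|^2,\qquad 
\sum_{k<K}\|\mathbf b_k\|^2\le(1+\Gamma)^2\sum_{k<K}\|J\mathbf g_k\|^2. \tag{11}
$$

**Descent** – Let $\mathbf n'_k=\frac1\tau\sum_{s\ge1}c_{\lfloor s/\tau\rfloor}J\boldsymbol\xi_{k-s}$, so that $\mathbb E\|\mathbf n'_k\|^2\le\Gamma^2\sigma^2/\tau$. The step (10) has conditional variance at most $C\eta^2\sigma^2$ and conditional mean $-\eta\mathbf v_k$, where
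$$
\mathbf v_k=\mathbf b_k+Q\mathbf p_k-\mathbf n_k+\mathbf n'_k .
$$
Use (6), (9), (11), $M_K\ge0$ and $\langle J\mathbf g_k,\mathbf n_k'\rangle\ge-\frac\alpha2\|J\mathbf g_k\|^2-\frac1{2\alpha}\|\mathbf n'_k\|^2$. With all sums over $k<K$,
$$
\sum\mathbb E\langle\mathbf g_k,\mathbf v_k\rangle\ge\frac\alpha4\sum\mathbb EZ_k-\frac{CK\sigma^2}\tau,\qquad 
\sum\mathbb E\|\mathbf v_k\|^2\le4(1+\Gamma)^2\Big(\sum\mathbb EZ_k+\frac{K\sigma^2}\tau\Big).
$$
Let $\rho=\alpha/(64(1+\Gamma)^2)$ and suppose $\eta L\le2\rho$. Smoothness, $f\ge0$ and $\langle\mathbf e_k,\mathbf v_k\rangle\le\rho\|\mathbf v_k\|^2+\|\mathbf e_k\|^2/(4\rho)$ give
$$
\sum\mathbb E\langle\mathbf g_k,\mathbf v_k\rangle\le\frac{F(u_0)}\eta+2\rho\sum\mathbb E\|\mathbf v_k\|^2+\frac1{4\rho}\sum\mathbb E\|\mathbf e_k\|^2+CK\eta L\sigma^2 .
$$
Combining the last three inequalities,
$$
\frac\alpha8\sum\mathbb EZ_k\le\frac{F(u_0)}\eta+C\sum\mathbb E\|\mathbf e_k\|^2+CK\Big(\eta L+\frac1\tau\Big)\sigma^2 .
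$$
Substitution into (7) completes the proof. ∎

## E Balanced Partitions of Neural Networks

There are at most $P^2$ cyclic intervals $\mathcal J$ to consider in (2).

### Proof of Proposition 1

With preactivations $z=\sqrt{n/p}\,W\zeta$, we have $\nabla_W\hat y=(np)^{-1/2}(c\odot\phi'(z))\zeta^\top$, which has norm at most $1$. Changing $W$ by $\Delta$ changes $z$ by at most $\sqrt n\|\Delta\|_{\rm op}$. It therefore changes each of $\hat y$ and $\nabla_W\hat y$ by at most $\|\Delta\|_{\rm op}$. The chain rule gives $L=2$.

The gradient of one sample is $v=(np)^{-1/2}ab^\top$ with $\|a\|_\infty,\|b\|_\infty\le1$. Let $E$ be the $0$–$1$ mask of $\mathcal J$ with $|\mathcal J|/P$ subtracted from every entry. Then
$$
\Big(\Pi_{\mathcal J}-\frac{|\mathcal J|}PI\Big)v=(np)^{-1/2}\operatorname{diag}(a)\,E\operatorname{diag}(b),
$$
which has spectral norm at most $\|E\|_{\rm op}/\sqrt{np}$. The entries of $E$ are independent, centered and bounded by $1$. Hence $\|E\|_{\rm op}\le C(\sqrt n+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Take a union bound over $\mathcal J$. The bounds pass to averages of sample gradients by convexity. ∎

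### Proof of Proposition 2

Let $\mathcal C$ be the closed cone of parameter vectors whose layers all have rank at most $2N$. Define $|x|_\circ=\sup\{\langle x,c\rangle:c\in\mathcal C,\ \|c\|\le1\}$. The gradient of one sample has rank at most one in each layer. So $\mathcal C$ contains all $\tilde g^i_k$, all $\tilde h_k^i$, and all differences $\nabla F_i(x)-\nabla F_i(x')$.

Taking limits of such differences shows that $\mathcal C$ contains the range of each Hessian $H$. If $\Pi_H$ is the projection onto that range, then on $\mathcal X$
$$
\|Hv\|=\|H\Pi_Hv\|\le L\|\Pi_Hv\|\le L|v|_\circ .
$$
Integrating along segments gives the inequality of Assumption 1.

For unit vectors $c,c'$, let $Y(c,c')=\langle c,(\Pi_{\mathcal J}-\frac{|\mathcal J|}PI)c'\rangle$. As a function of the rotation, $Y$ has mean zero and is $2$-Lipschitz in the Frobenius norm. Concentration on $SO(d)$ gives $\Pr(|Y|>t)\le2e^{-dt^2/C}$ (Meckes 2019, Theorem 5.17).

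The $n\times p$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(n+p+1)r}$ (Candès and Plan 2011, Lemma 3.1). Combine $1/16$-nets for the layers with a $1/16$-net for the vector of layer norms. This gives a $1/8$-net of the unit vectors of $\mathcal C$ whose size has logarithm at most $CN\sum_l(n_l+p_l)$.

By the singular value decomposition, a difference of two elements of $\mathcal C$ is a sum of two orthogonal elements of $\mathcal C$. Therefore, over unit vectors of $\mathcal C$,
$$
\sup|Y|\le\max_{\rm net}|Y|+\tfrac{2\sqrt2}8\sup|Y| ,
$$
and so $\sup|Y|\le2\max_{\rm net}|Y|$. A union bound over pairs of net points and over $\mathcal J$ finishes the proof. ∎

### Proof of Proposition 3

Write $G_l=T^{-1/2}W_l$, so that $\sum_l\|G_l\|_F\le B$. The backward pass is
$$
b_T=\nabla\ell(r_T),\qquad b_{l-1}=b_l+\phi'(r_{l-1})^\top G_l^\top b_l .
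$$
The gradient of one sample is $v_l=T^{-1/2}b_l\phi(r_{l-1})^\top$. We have $\sum_l\|r_l-r_{l-1}\|\le B^2$ and $\|b_l\|\le Be^{B^2}$. Thus the sequences $\phi(r_l)$, $\phi'(r_l)$ and $b_l$ have norm and total variation at most $C_B$. In particular, $\|v\|\le C_B$.

Use tildes for the quantities at a second point $\tilde W\in\mathcal X$. Then
$$
r_l-\tilde r_l=\sum_{j\le l}(G_j-\tilde G_j)\phi(r_{j-1})+\sum_{j\le l}\tilde G_j\big(\phi(r_{j-1})-\phi(\tilde r_{j-1})\big).
$$
Summation by parts bounds the first sum by $C_B|W-\tilde W|_\circ$. The discrete Grönwall inequality then gives $\max_l\|r_l-\tilde r_l\|\le C_B|W-\tilde W|_\circ$.

Similarly, $b_l-\tilde b_l$ is the sum of $b_T-\tilde b_T$, the term $\sum_{j>l}\phi'(r_{j-1})^\top(G_j-\tilde G_j)^\top b_j$, and a remainder of norm at most
$$
C_B\sum_{j>l}\|\tilde G_j\|_F\big(\|r_{j-1}-\tilde r_{j-1}\|+\|b_j-\tilde b_j\|\big).
$$
Summation by parts and Grönwall's inequality again give $\max_l\|b_l-\tilde b_l\|\le C_B|W-\tilde W|_\circ$. Hence $\|v-\tilde v\|\le C_B|W-\tilde W|_\circ$. By Cauchy–Schwarz, $|\cdot|_\circ\le\|\cdot\|$.

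Finally, the numbers $\epsilon_j=\mathbf 1\{j\bmod P\in\mathcal J\}-|\mathcal J|/P$ have partial sums bounded by $P$. One more summation by parts gives
$$
\Big|\Big(\Pi_{\mathcal J}-\frac{|\mathcal J|}PI\Big)v\Big|_\circ=\frac1T\max_l\Big\|\sum_{j\le l}\epsilon_j\,b_j\phi(r_{j-1})^\top\Big\|_F\le\frac{C_BP}T .
$$
All these bounds pass to averages over samples. ∎
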